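# Triangulation is Not Enough: Competing with the Best Sparse Junction Tree Without Finding It

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a Bayesian network has deterministic variables, the cost of a junction tree is governed by the number of clique states that have positive probability. Consider a network with $n$ variables and description length $L$, and suppose its best triangulation has at most $M$ such states in each clique. We give a deterministic algorithm that, from the network alone, performs exact inference in time $L^{O(\log n\log M)}$. A second algorithm, which is also given $M$, finds a most probable explanation in time $L^{O(\log M)}$. Neither algorithm constructs a triangulation, and we show that this is necessary. Under the Exponential Time Hypothesis, any algorithm that triangulates networks with $M\le L$ must in the worst case either run for $\exp(2^{c\sqrt{\log L}})$ steps or produce that many clique states, for a constant $c>0$. Thus every network with a sparse junction tree of polynomial size admits exact inference in quasi-polynomial time, but not by triangulating it first.

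## 1 INTRODUCTION

Exact inference is usually done in two stages: the graph is triangulated, and messages are passed between the cliques. For positive distributions little is lost in the first stage, because a triangulation whose state space is polynomial in the optimum can be found in time polynomial in that optimum [6].

Zeros change the problem, since clique states of probability zero need not be stored [18]. Bartels and Bilmes [3, 4] accounted for some of these states by not charging for a deterministic variable that shares a clique with its parents. They showed that vertex elimination can then miss the best triangulation by an unbounded factor, and they proposed heuristics for finding better ones. Behind their work is a question that it leaves open. If a network has a triangulation that is cheap once its zeros are taken into account, can inference be done cheaply?

Later work gives answers for particular upper bounds on this cost. Functional, closure and causal treewidth [24, 1, 9] use the locations of the deterministic dependencies, but not the functions themselves. Fractional hypertree width [16, 20] uses the sizes of the individual tables. Join-width [14] counts actual tuples, but its general algorithm needs the decomposition as input. Search with dynamic variable orders can simulate junction trees and sometimes outperform them [2], provided it makes the right branching choices. Chen and Dalmau [8] solve constraint problems without finding a decomposition when each clique is covered by a bounded number of constraints. To our knowledge, no subexponential bound was known under the sole assumption that some triangulation has polynomially many states of positive probability.

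In this paper we prove a quasi-polynomial bound under that assumption. The zeros may come from deterministic variables, sparse transitions or context-specific rules, and the number of parents is unrestricted. We also prove, under standard complexity assumptions, that no method which first finds a triangulation can attain such a bound. This holds even if the method knows all the deterministic functions and may choose any fill-in. Earlier hardness results, including that of [3], concern the exact optimum. Here the obstacle is finding any usable triangulation when a very small one exists.

Section 2 gives definitions and basic lemmas. Section 3 describes when triangulating first is adequate and constructs networks where it is not. Section 4 derives the lower bound, Section 5 presents the two algorithms, and Section 6 concludes.

## 2 BACKGROUND

A **model** is a Bayesian network $p$ on a set $V$ of $n\ge2$ hidden discrete variables, together with a list of nonnegative **likelihood factors**. An observed variable is handled by substituting its value into the tables of its children and making its own table a likelihood factor. A **factor** is a conditional probability table or a likelihood factor, and its **scope** is its set of arguments. The **weight** $w(x)$ of an assignment is the product of all factors. The probability of the evidence is $\sum_x w(x)$, and a **most probable explanation** is an assignment of maximum weight.

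Factors take rational values and may be described by tables, decision trees or Boolean circuits. We only evaluate them at single arguments. The length of the whole description is $L$. A **literal** is a statement $v=a$. Domains are listed explicitly, so there are at most $L$ literals. Logarithms are base 2.

The graph $G$ joins two variables when they share a scope. A **triangulation** of $G$ is a supergraph on the same vertices with no chordless cycle of length four or more. A **junction tree** of $G$ is a tree of sets, called **bags**, in which every vertex and edge of $G$ lies in a bag and the bags containing any one variable are connected. We use the following facts.

**Theorem 1.** *[15] The maximal cliques of a triangulation, of which there are at most $n$, are the bags of a junction tree. Completing the bags of any junction tree gives a triangulation, and every complete set of it lies in a bag. In a triangulated graph, every minimal set separating two non-adjacent vertices is complete.*

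**Definition 2.** *A partial assignment is **feasible** if it has positive probability under $p$. For $C\subseteq V$, let $N(C)$ be the number of feasible states of $C$. The **sparse state space** of a triangulation is $\sum_C N(C)$, summed over its maximal cliques. We write $M$ for the minimum of $\max_C N(C)$ over all triangulations.*

The optimal sparse state space lies between $M$ and $nM$. If $M=1$ there is only one feasible assignment, so we assume $M\ge2$.

The number $N(C)$ never exceeds the state space of $C$ defined in [3], and it can be exponentially smaller. For example, give each $x_i$ a fair coin and all of $x_1,\dots,x_{i-1}$ as parents. Let $x_i=1$ exactly when its coin is 1 and all earlier $x_j$ are 0. Then $M=O(n)$. If instead each $x_i$ copies its coin, the graph is unchanged but $M$ is exponential. Every bound that ignores the functions is therefore exponential on this graph.

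Fix a topological order $v_1,\dots,v_n$ and let $V_i=\{v_1,\dots,v_i\}$. The first $i$ tables define the marginal of $p$ on $V_i$. Fix also a junction tree with at most $n$ bags that attains $M$. Intersecting its bags with $V_i$ gives a junction tree of $G[V_i]$ with at most $M$ feasible states per bag. We call this the **reference tree**. It appears only in proofs and is never known to the algorithms.

**Lemma 3.** *Feasibility of a partial assignment of $V_i$ can be decided in time polynomial in $L$ and $M$, given a feasibility test for $V_{i-1}$.*

*Proof.* List the feasible states of the parents of $v_i$ by assigning one parent at a time. The parents lie in one bag, so no list has more than $M$ entries. A partial assignment $\rho$ of $V_{i-1}$ is feasible together with $v_i=a$ exactly when some listed state $\sigma$ has $p(a\mid\sigma)>0$ and is feasible together with $\rho$. □

The next lemma is a standard interpolation fact. A conjunction of literals is regarded as a 0/1 function, and the empty conjunction is 1.

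**Lemma 4.** *Let $\Omega$ be a set of fewer than $2^{k+1}$ assignments of the same variables. Every function $f:\Omega\to\mathbb F_2$ is a sum of conjunctions of at most $k$ literals.*

*Proof.* Use induction on $|\Omega|$, the case $|\Omega|\le1$ being trivial. Otherwise $k\ge1$, and some literal $\ell$ holds on a nonempty set $\Omega_1$ of size at most $|\Omega|/2$. Represent $f$ on $\Omega\setminus\Omega_1$ by $f_0$, with at most $k$ literals per term. Represent $f-f_0$ on $\Omega_1$ by $f_1$, with at most $k-1$ literals per term. Then $f=f_0+\ell f_1$ on $\Omega$. □

## 3 TRIANGULATION

We first check that the sparse state space describes the cost of a given triangulation. We then construct models in which every cheap triangulation reveals a satisfying assignment of a Boolean formula.

### 3.1 WHEN TRIANGULATION IS ENOUGH

**Theorem 5.** *Given a triangulation with sparse state space $s$, the probability of the evidence can be computed in time polynomial in $L$ and $s$.*

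*Proof.* For $i=1,\dots,n$ we list the feasible states of $C\cap V_i$ for every maximal clique $C$. An assignment of $V_{i-1}$ is feasible exactly when all its restrictions appear in the lists for $i-1$. Boolean message passing on these lists is therefore a feasibility test for $V_{i-1}$. Extend each listed state by each value of $v_i$ where needed, and filter the results using Lemma 3, noting that $M\le s$. Finally, pass sum-product messages on the lists for $V$. □

Since $N$ is monotone under inclusion, some minimal triangulation attains $M$, and hence so does some elimination order [21]. With sparse tables, then, a good order always exists, and the only difficulty is to find one. For positive $p$ the algorithm of Becker and Geiger [6] comes close enough, and inference takes time polynomial in $L$ and $M$.

### 3.2 TRIANGULATION IS NOT ENOUGH

Let $F$ be a 3-CNF formula with $b\ge2$ clauses, and let $r\ge1$. Put $t=2^r$ and $g=3bt^2$. We use recursive substitution to amplify a small gap, as has been done for min-max cut problems [19].

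A **post** is a root variable that is uniform on $b$ values. To **link** two variables is to give them a common observed child with a positive table, which adds an edge to $G$.

**Definition 6.** *A **gadget** joins two posts, called its **ends**, and has a variable called its **switch**.*

- *At level 0, the switch takes values in $\{0,\dots,b-1\}$ and is linked to both ends.*
- *A gadget of level $j\ge1$ with ends $s,s'$ has four layers for each clause of $F$. The layers $P_0=\{s\}$ and $P_3=\{s'\}$ are the ends, while $P_1$ and $P_2$ each consist of $t$ new posts. For $i=1,2,3$, every pair in $P_{i-1}\times P_i$ is joined by a new gadget of level $j-1$, labeled with the $i$th literal of the clause. These gadgets are the **parts**. The value of the switch is either 0 or a pair of parts with complementary labels, which it is said to **name**.*

*The model $H(F,r)$ has $t$ posts called **terminals**, and every two of them are joined by a gadget of level $r$. A uniform root variable, the **master switch**, names one of these gadgets. Every other switch is a deterministic function of the switch directly above it and a private uniform root, its **seed**. It copies the seed if its gadget is named, and equals 0 otherwise.*

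A gadget has at most $g$ parts. Every variable has at most two parents and at most $g^2$ values. The model can therefore be written with full tables in time $g^{O(r)}$. All its zeros come from deterministic variables, so it is a mixed network of the kind studied in [3].

Suppose that $F$ has a satisfying assignment. Define the **core** $K(\Gamma)$ of a gadget $\Gamma$ to be its switch together with the cores of those parts whose labels are true. Let $G_\Gamma$ be the subgraph of $G$ on the posts and switches of $\Gamma$ at all levels, including its ends.

**Lemma 7.** *If $\Gamma$ has level $j$, then $K(\Gamma)$ separates its ends in $G_\Gamma$, and $N(K(\Gamma))\le g^{2j+2}$.*

*Proof.* Both claims are clear at level 0. At higher levels, once the switch of $\Gamma$ is removed, the parts meet only at their ends. A path between the ends of $\Gamma$ must then pass through all four layers of some clause. It therefore crosses a part with a true label from end to end, and by induction it meets the core of that part.

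The switch has at most $g^2$ values, and each names at most one part with a true label. Every switch in a part that is not named equals 0. The bound on $N$ follows by induction. □

**Lemma 8.** *If $F$ is satisfiable, then $H(F,r)$ has $M\le g^{4r+5}$.*

*Proof.* We show by induction that $G_\Gamma$ has a junction tree with at most $g^{4r+5}$ feasible states per bag, whose root bag contains $K(\Gamma)$ and both ends. At level 0 a single bag suffices.

At a higher level, let the root bag $W$ consist of the ends, the switch, and the cores of all the parts. For every post $u$ in the layers of $\Gamma$, attach a bag $W\cup\{u\}$ to $W$. At most two parts are named, so Lemma 7 gives
$$N(W\cup\{u\})\le b^3\cdot g^2\cdot(g^{2r})^2\le g^{4r+5}.$$

Now consider a part $\Delta$ with ends $u,u'$. Let $X$ be the component of $u$ in $G_\Delta-K(\Delta)$, and let $X'$ be the remaining vertices of that graph. By Lemma 7, $u'\in X'$. Take two copies of the junction tree of $G_\Delta$. Restrict one to $K(\Delta)\cup X$ and attach its root to $W\cup\{u\}$. Restrict the other to $K(\Delta)\cup X'$ and attach its root to $W\cup\{u'\}$.

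Every edge of $G_\Delta$ lies in one of the copies, and the edge between the switches of $\Gamma$ and $\Delta$ lies in $W$. The two copies share only $K(\Delta)$, which is present in every bag between their roots. The copies containing a layer post $u$ all hang from $W\cup\{u\}$ and have $u$ in their roots. Hence we have a junction tree.

At the top we do the same, with $W$ consisting of the master switch and the cores of all gadgets of level $r$, and with one bag $W\cup\{u\}$ for each terminal. These bags have at most $g^{2r+4}$ feasible states. Finally, for each seed, add a bag containing the seed, its switch and the switch above. Attach it to a bag containing those two switches. It has at most $g^6$ states. □

**Lemma 9.** *From any triangulation of $H(F,r)$ in which every clique has fewer than $b^t$ feasible states, a satisfying assignment of $F$ can be computed in time polynomial in the size of the model.*

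*Proof.* The posts are independent, so no clique contains $t$ of them. In particular, two terminals are non-adjacent. Compute a minimal set $S$ that separates them in the triangulation. By Theorem 1, $S$ is a clique.

Call a gadget **cut** if its ends lie outside $S$ and in different components of $G-S$. The gadget joining the two chosen terminals is cut. A cut gadget of level 0 has its switch in $S$.

Consider a cut gadget of higher level, with ends $s,s'$, and any clause. Since $S$ contains fewer than $t$ posts, there are $u_1\in P_1\setminus S$ and $u_2\in P_2\setminus S$. Two consecutive members of $s,u_1,u_2,s'$ lie in different components, so the part joining them is cut. Select one such part for each clause. If in some cut gadget the selected labels include no complementary pair, then making them all true satisfies $F$, and we are done.

Suppose this never happens. Let the master switch name the cut gadget between the two terminals. Recursively, let each named gadget of positive level name two of its selected parts with complementary labels. These choices have positive probability, and they name $2^r=t$ distinct cut gadgets of level 0. The switches of those gadgets lie in $S$ and copy independent seeds. Thus $N(S)\ge b^t$, a contradiction. □

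## 4 COMPLEXITY

Define the **cost** of a triangulation algorithm on a model to be its running time plus the sparse state space of its output. The Exponential Time Hypothesis (ETH) implies that satisfiability of 3-CNF formulas with $b$ clauses cannot be decided in time $2^{o(b)}$ [17].

**Theorem 10.** *Consider models with $M\le L$ in which every hidden variable is a uniform root or a deterministic function of two parents. On this class:*

1. *No triangulation algorithm has polynomial cost, unless $\mathrm P=\mathrm{NP}$.*
2. *None has quasi-polynomial cost, unless all of $\mathrm{NP}$ can be decided in quasi-polynomial time.*
3. *Under ETH, there is a $c>0$ such that none has cost $O(\exp(2^{c\sqrt{\log L}}))$.*

*Proof.* Given $F$, build $H(F,r)$ and add isolated fair coins until $L\ge g^{4r+5}$. We still have $L\le g^{c_0r}$ for an absolute constant $c_0$. If $F$ is satisfiable, the model is in the class by Lemma 8.

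Suppose an algorithm has cost at most $B(L)$ on the class, where $B(L)<b^t$. Run it for $B(L)$ steps, apply Lemma 9 if it outputs a triangulation, and test the resulting assignment. This decides satisfiability in time polynomial in $L$ and $B(L)$.

For the first claim, let $B(L)=L^d$ and fix $r$ with $2^r>2dc_0r$. For large $b$ we have $g\le b^2$, so $B(L)\le b^{2dc_0r}<b^t$. The whole procedure takes polynomial time.

For the other claims take $r=\lceil\log b\rceil$. Then $b^t\ge b^b$ and $\log L\le c_1\log^2b$ for a constant $c_1$. A quasi-polynomial function of $L$ is quasi-polynomial in $b$, which gives the second claim. With $c=1/(2\sqrt{c_1})$ we have $\exp(2^{c\sqrt{\log L}})\le\exp(\sqrt b)$, which gives the third. □

Under the randomized versions of these assumptions, the same proof applies to randomized methods, including the edge annealing of [3].

## 5 METHODS

We now give two algorithms that are not subject to Theorem 10. Both add one variable at a time, as in the enumeration algorithm of Grohe and Marx [16]. The first allows different assignments to be decomposed in different ways. The second works with complete assignments and builds no decomposition.

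### 5.1 SEARCH WITH A BUDGET

Introduce an indeterminate $\lambda_{v,a}$ for each literal. The **network polynomial** [11] is
$$\sum_x w(x)\prod_v\lambda_{v,x_v}.$$
Its values give the probability of the evidence and all posterior marginals. We build an arithmetic circuit for it by conditioning on variables and splitting into components [10, 12].

For now, work in $G[V_i]$, with factors that include the first $i$ tables, and assume a feasibility test is available. The **closure** of a feasible partial assignment $\rho$ also assigns every variable that has only one feasible value given $\rho$. It has the same feasible completions as $\rho$.

**Definition 11.** *A **subproblem** is a pair $(A,\rho)$, where $\rho$ is feasible and equal to its closure, and $A$ is a connected component of the unassigned variables. For $v\in A$ and a feasible value $a$, let $\rho_a$ be the closure of $\rho\cup\{v=a\}$. The **children** of $v=a$ are the subproblems $(A',\rho_a)$ with $A'\subseteq A$.*

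Let $Z(A,\rho)$ be the sum, over assignments $y$ of $A$ that are feasible together with $\rho$, of $\prod_{u\in A}\lambda_{u,y_u}$ times all factors whose scopes meet $A$.

**Lemma 12.** *For every $v\in A$,*
$$Z(A,\rho)=\sum_{a\text{ feasible}}c_a\prod_{\text{children }(A',\rho_a)}Z(A',\rho_a).\tag{1}$$
*Here $c_a$ is the product of the indeterminates of the literals in $\rho_a\setminus\rho$ and the factors that meet $A$ and are fully assigned by $\rho_a$.*

*Proof.* Scopes are complete sets, so each meets at most one component of the unassigned variables. An assignment is feasible exactly when every table is positive on it. Hence the feasible completions of $\rho$ are all combinations of one feasible assignment for each component. In particular, setting $v=a$ forces nothing outside $A$.

The same observation, applied to $\rho_a$, shows that the children can be assigned independently. Each factor meeting $A$ is either fully assigned by $\rho_a$ or meets exactly one child. Grouping the terms by the value of $v$ gives (1). □

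It remains to choose the branching variables. We adapt the budgeted search used for decision trees by Ehrenfeucht and Haussler [13] and for tree-like resolution by Beame and Pitassi [5].

```
function Solve(A, ρ, q):
  if q = 0 then return fail
  for each v in A and each feasible value a of v do
    call Solve with budget q−1 on every child of every other feasible value of v
    if none of these calls fails then
      call Solve with budget q on every child of v = a
      if one of these calls fails then return fail
      else return the circuit given by (1)
    end if
  end for
  return fail
```

The function commits to the first pair $(v,a)$ that passes the test and never tries another. By Lemma 12, any circuit it returns is correct.

**Lemma 13.** *A call with budget $q\ge1$ generates $L^{O(q)}$ calls in total.*

*Proof.* Consider the given call and its descendants that also have budget $q$. Each removes a variable and passes disjoint sets to its children, so there are at most $n$ of them. Each makes at most $nL^2$ calls with budget $q-1$. The total $T(q)$ therefore satisfies $T(0)=1$ and $T(q)\le n+n^2L^2\,T(q-1)$. □

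**Lemma 14.** *Let $k=\lfloor\log M\rfloor$ and $h=\lfloor\log n\rfloor+1$. Then Solve succeeds on every subproblem with budget $kh$.*

*Proof.* In the reference tree, give depth 1 to a bag whose removal leaves pieces with at most half of the bags each. Assign depths $2,3,\dots$ recursively within the pieces. All depths are at most $h$, and every connected set of bags has a unique member of least depth.

For a subproblem $(A,\rho)$, the bags meeting $A$ are connected, because $A$ is connected. Let $C$ be the one of least depth, and let $d$ be its depth. Let $m$ be the number of states of $C\cap A$ that are feasible together with $\rho$. Since $\rho$ equals its closure, $2\le m\le M$. Define
$$\pi(A,\rho)=k(h-d)+\lfloor\log m\rfloor,$$
so that $1\le\pi(A,\rho)\le kh$.

We claim that no child, for any branching variable, has larger $\pi$. A child that misses $C$ meets only bags of greater depth, so its value of $\pi$ is at most
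$$k(h-d-1)+k\le\pi(A,\rho)-1.$$
A child that meets $C$ has the same bag of least depth and at most $m$ feasible states on it. This proves the claim.

Next take $v\in C\cap A$. The values of $v$ partition the $m$ states. If $a$ is a value with the largest share, every other value has at most $m/2$ of them. Every child of every other value therefore has $\pi$ at most $\pi(A,\rho)-1$.

We now show by induction on $|A|$ that Solve succeeds whenever $q\ge\pi(A,\rho)$. The pair $(v,a)$ just described passes the test, so the function commits to some pair. Whichever pair this is, its children have $\pi\le q$, and the remaining calls succeed. □

**Theorem 15.** *There is a deterministic algorithm that, given only a model, constructs an arithmetic circuit for its network polynomial in time $L^{O(\log n\log M)}$. The probability of the evidence and all posterior marginals can be computed exactly within the same bound.*

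*Proof.* For $i=1,\dots,n$ we construct a circuit for the first $i$ tables, including the likelihood factors only when $i=n$. The circuit for $i=0$ is the constant 1.

The circuit for $i-1$ gives a feasibility test for $V_{i-1}$: set the indeterminates of contradicted literals to 0, set the others to 1, and check whether the result is positive. Lemma 3 turns this into a test for $V_i$.

Take the closure of the empty assignment. On each remaining component, run Solve with budgets $q=1,2,\dots$ until it succeeds. Multiply the resulting circuits by the indeterminates and factors fixed by the closure.

By Lemmas 13 and 14, each stage makes $L^{O(kh)}$ calls and produces a circuit of size $L^{O(kh)}$. This size does not depend on the previous circuit, which is used only to answer feasibility queries. Each call evaluates the previous circuit a number of times polynomial in $L$ and $M$. The total time is therefore $L^{O(kh)}$.

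Each factor enters the final circuit at no more than $M$ distinct arguments. After clearing denominators, the numbers that arise in computing marginals have length polynomial in $L$ and $M$. □

The circuit has no subtraction and generates each feasible assignment exactly once. It can therefore be evaluated in any commutative semiring. It can also be reused for new likelihood factors on the same scopes.

### 5.2 RECOMBINING ASSIGNMENTS

For most probable explanations we can remove the factor $\log n$ from the exponent. The algorithm keeps a small set of assignments that contains a best extension of every state of every bag, although it does not know the bags. Throughout this subsection, $k$ is a given integer with $k\ge\lfloor\log M\rfloor$.

**Definition 16.** *Let $f$ be a product of factors on $V_i$. A **population** for $f$ is a set of assignments of $V_i$ on which $f$ is positive. It **covers** a bag $C$ if, for every $u$ with $f(u)>0$, it contains some $y$ with $y_C=u_C$ and $f(y)\ge f(u)$. It is **sufficient** if it covers every bag of the reference tree.*

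Two operations are needed. The first follows the rank-based approach of Bodlaender, Cygan, Kratsch and Nederlof [7]. The **profile** of an assignment is the vector over $\mathbb F_2$ that records which conjunctions of at most $k$ literals it satisfies. To **prune** a population, scan it in order of decreasing $f$, and keep an assignment only if its profile is not in the span of those already kept. At most $(L+1)^k$ assignments remain.

**Lemma 17.** *Suppose $f$ includes the first $i$ tables. If a population covers a bag, it still does so after pruning.*

*Proof.* Let $y$ be discarded, and let $C$ be the bag. All members of the population are feasible, and $N(C)<2^{k+1}$. By Lemma 4, the indicator of the event $x_C=y_C$ is, on feasible assignments $x$, a linear function of the profile.

The profile of $y$ is a sum of profiles of assignments kept earlier. The linear function equals 1 at $y$, so it equals 1 at one of those assignments. That assignment agrees with $y$ on $C$, and its value of $f$ is at least $f(y)$. □

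The second operation is a form of partition crossover [22]. Write $x[X\leftarrow z]$ for the assignment $x$ with its values on $X$ replaced by those of $z$. Let $Q$ be a scope, and consider the subgraph induced by the variables on which $x$ and $z$ differ. Since $Q$ is complete, at most one component of this subgraph meets $Q$. Call that component $K$, with $K=\emptyset$ if there is none. The **graft** of $z$ onto $x$ at $Q$ is $x[K\leftarrow z]$. It agrees with $z$ on $Q$, and on every other scope it agrees with $x$ or with $z$.

The following function takes a population $Y$ for $f$ and a new factor $\phi$ with scope $Q$. All pruning is with respect to $f\phi$.

```
function Absorb(Y, φ):
  R := prune({x in Y : φ(x) > 0})
  repeat n times
    R := prune(R ∪ {graft of z onto x at Q : x in Y, z in R})
  end repeat
  return R
```

**Lemma 18.** *Suppose $Y$ is sufficient for $f$, and $f\phi$ includes the first $i$ tables. Then Absorb returns a population that is sufficient for $f\phi$.*

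*Proof.* Every graft has positive $f\phi$, by the two properties just noted. Root the reference tree at a bag containing $Q$. The initial set $R$ covers this bag, because the state of the bag determines $\phi$. By Lemma 17, it now suffices to prove the following: if $R$ covers a bag $C'$, then the grafts made in the next round cover each child $C$ of $C'$.

Let $S=C\cap C'$. Let $A$ consist of the variables outside $S$ that occur on the root side of this tree edge, and let $B=V_i\setminus A$. Then $C\subseteq B$, both $Q$ and $C'$ lie in $A\cup S$, and no edge joins $A$ to $B\setminus S$. Write $f=\alpha\beta$, where $\alpha$ depends only on $A\cup S$ and $\beta$ depends only on $B$.

Take any $u$ with $(f\phi)(u)>0$. Since $Y$ covers $C$, it contains an $x$ that maximizes $f$ among all assignments agreeing with $u$ on $C$. Likewise, $R$ contains a $z$ that maximizes $f\phi$ among all assignments agreeing with $u$ on $C'$. The assignments $u$, $x$ and $z$ agree on $S$.

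Comparing $x$ with $x[B\leftarrow u]$ gives $\beta(x)\ge\beta(u)$. Comparing $z$ with $z[A\leftarrow u]$ gives $(\alpha\phi)(z)\ge(\alpha\phi)(u)$. Hence the assignment $e=x[A\leftarrow z]$ satisfies
$$(f\phi)(e)\ge(f\phi)(u).\tag{2}$$

The algorithm cannot form $e$, since it does not know $A$. We show that the graft $y=x[K\leftarrow z]$ is at least as good. If $K$ is nonempty, it is connected, meets $Q$ and avoids $S$. Thus $K\subseteq A$, and so $y_C=u_C$. Let $K'$ be the set of the other variables in $A$ on which $x$ and $z$ differ. No scope meets both $K$ and $K'$, so checking one factor at a time gives
$$f(e)\,f(x)=f(y)\,f(x[K'\leftarrow z]).$$
The assignment $x[K'\leftarrow z]$ agrees with $x$ on $C$. By the choice of $x$, its value of $f$ is at most $f(x)$. Since $f(x)>0$, it follows that $f(y)\ge f(e)$. Both $y$ and $e$ agree with $z$ on $Q$, so (2) gives $(f\phi)(y)\ge(f\phi)(u)$. □

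**Theorem 19.** *Given a model and an integer $k\ge\lfloor\log M\rfloor$, a deterministic algorithm finds a most probable explanation, or reports that the evidence has probability zero, in time $L^{O(k)}$.*

*Proof.* Begin with the population that contains only the empty assignment. For $i=1,\dots,n$, extend every member by every value of $v_i$, and then absorb the table of $v_i$. The extended population is sufficient for the product of the earlier tables, because that product does not depend on $v_i$. So Lemma 18 applies at every step. Then absorb the likelihood factors one at a time.

The final population is sufficient for $w$. It therefore contains an assignment of maximum weight, unless $w$ is identically zero, in which case it is empty. Every pruned population has at most $(L+1)^k$ members, and profiles have at most that many coordinates. Forming the grafts and pruning them by Gaussian elimination takes time $L^{O(k)}$. □

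Theorems 10, 15 and 19 together give the separation.

**Corollary 20.** *On models that have a triangulation with polynomial sparse state space, exact inference takes time $L^{O(\log^2L)}$, and a most probable explanation can be found in time $L^{O(\log L)}$. Unless $\mathrm{NP}$ can be decided in quasi-polynomial time, no triangulation algorithm has quasi-polynomial cost on these models.*

### 5.3 LIMITS OF THE METHODS

If $M$ is unknown, the algorithm of Theorem 19 can be run with $k=1,2,\dots$. Its best answer is optimal after time $L^{O(\log M)}$, but it does not detect that moment. The algorithm of Theorem 15 needs no bound and stops only with a correct answer.

Definition 2 counts the states that are feasible before the likelihood factors are applied. One cannot count only the states that survive all the evidence. A Boolean circuit with at most one satisfying input, whose output is observed to be true, has at most one surviving state in every clique. Either theorem, stated for that measure, would imply $\mathrm{NP}=\mathrm{RP}$ [23].

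## 6 CONCLUSION

We have shown that the existence of a small sparse junction tree is enough for exact inference in quasi-polynomial time, whatever the source of the zeros. We have also shown that, under ETH, finding a junction tree of remotely comparable size takes far longer. In the presence of determinism, the usual division of inference into triangulation and message passing therefore has a cost that no triangulation heuristic can remove.

The bounds are worst-case, and the algorithms have not been implemented. The main question left open is whether inference is possible in time polynomial in $L$ and $M$.
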